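# Planning from Fewer Attacks than Targets in Security Games: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of Stackelberg Security Games (SSGs) fit an adversary model to past attacks and then optimize against it, often with fewer recorded attacks than targets. For models with a separate parameter per target, existing guarantees are vacuous in this regime. We show that the data needed for planning is governed by the number $K$ of resources, however large the number $T$ of targets. We make four contributions, all for adversaries with bounded sensitivity to coverage: (1) a utility bound, independent of $T$, for planning against the maximum likelihood fit of generalized SUQR; (2) a data collection scheme that uses only two defender strategies; (3) matching lower bounds, which show that an $\epsilon$-optimal strategy costs $\Theta(\min\{K/\epsilon^{3/2},\,T/\epsilon\})$ attacks and determine the price of data that lacks variety; and (4) a cost of $\tilde\Theta(K/\epsilon^3)$ for separable Lipschitz adversaries, against $e^{\Omega(T)}$ for general Lipschitz adversaries.

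## 1 Introduction

In wildlife protection and other SSG domains, the defender learns a bounded rationality model from attack data and plans against it. Sinha, Kar and Tambe [1] analyzed this practice in the PAC model, for the generalized SUQR class and a non-parametric Lipschitz (NPL) class. They bound the prediction error and convert it into a utility bound. For generalized SUQR, this gives loss $\epsilon$ from $\tilde O(T/\epsilon^6)$ attacks, provided the data contains many strategies near both the true and the estimated optimum.

The poaching data in [1], however, has 655 attacks and 2423 targets, so most targets are never attacked. This raises two questions. (1) Can a defender plan well from fewer attacks than there are targets? (2) The same paper recommends collecting data against a variety of defender strategies. How much variety is needed?

Our *first contribution* is a positive answer to the first question for the standard procedure. Planning against the maximum likelihood estimate (MLE) from $m$ attacks loses
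$$O\Big(\big((K+\Gamma)/m\big)^{2/3}\Big)$$
in utility. Here $\Gamma$ is an explicit number that is large when the deployed strategies lack variety. No deployed strategy needs to be near the optimum.

Our *second contribution* is a way to collect data with enough variety. It suffices to switch one patrol, chosen from a pilot sample, on and off.

Our *third contribution* is a lower bound that matches in $T$, $K$, $\Gamma$ and $\epsilon$ simultaneously. The sample complexity of planning is
$$\Theta\Big(\Big(1+\frac{\Gamma}{K}\Big)\min\Big\{\frac{K}{\epsilon^{3/2}},\frac{T}{\epsilon}\Big\}\Big).$$
A defender who chooses her strategies adaptively can remove the first factor and can do no better.

Our *fourth contribution* concerns non-parametric adversaries. If each target has its own unknown Lipschitz response curve, $\tilde\Theta(K/\epsilon^3)$ attacks against chosen strategies are necessary and sufficient. For the full NPL class, exponential dependence on $T$ is unavoidable.

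Throughout, the adversary's sensitivity to coverage is bounded by a constant $\Lambda$. Our constants grow exponentially in $\Lambda$, and we show that this is necessary for passively collected data.

## 2 Related Work

After [1], the closest work is by Haghtalab et al. [2]; see also the survey [3]. They recover every target's utility curve and deduce a planning guarantee. For linear curves with target-specific slopes, they use three strategies and a sample of order at least $1/(\rho\epsilon^2)$, where $\rho\le1/T$ is the smallest attack probability. For Lipschitz curves, their bound scales as $\rho^{-1}\epsilon^{-\Theta(\Lambda/\epsilon)}$. For the purpose of planning, Theorem 5 replaces this by a nearly optimal polynomial that is free of $T$.

Perrault et al. [4] train adversary models directly for defender utility. Regret bounds independent of the number of alternatives are known for SSGs with a known finite list of attacker types [5], and for uncapacitated logit assortment problems [6]. Neither setting has both unknown target weights and a coverage budget.

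We borrow three ideas.

- The SUQR likelihood is an instance of inverse entropic optimal transport [7]. Lemma 2 adapts the strong concavity argument of Rigollet and Stromme [8]. Andrade, Peyré and Poon [9] obtained root-$m$ rates for the inverse problem with non-degenerate designs. We need the sharp dependence on a design that may be degenerate.
- The change of variables in Lemma 3 is due to Yang, Ordóñez and Tambe [10].
- The sampling epochs in Theorem 5 come from Agrawal et al. [11].

## 3 SSG Preliminaries

There are $T$ targets and an integer number $K\in[1,T]$ of resources. The defender's mixed strategies form the set $X=\{x\in[0,1]^T:\sum_ix_i\le K\}$. We use the usual target-wise payoffs: an attack on $i$ gives the defender the known payoff $V_i(x_i)=P_i+D_ix_i\in[0,1]$. If the adversary attacks $i$ with probability $q_i(x)$, her utility and loss are
$$U(x)=\sum_iq_i(x)V_i(x_i),\qquad L(x)=\max_XU-U(x).$$

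Fix $\Lambda\ge4$ and assume $D_i\ge1/\Lambda$. The symbols $\lesssim,\gtrsim,\asymp,O,\Omega,\Theta$ hide constants that depend only on $\Lambda$.

**Generalized SUQR.** The subjective utility quantal response model of [1] is $q_i(x)\propto e^{w_1x_i+c_i}$. We write it as
$$q_i(x)\propto a_ie^{-\lambda x_i},\qquad 1/\Lambda\le\lambda\le\Lambda,$$
where $a$ is an arbitrary probability vector. Both $a$ and $\lambda$ are unknown. Targets of weight zero are allowed and are omitted from ratios. Differentiation gives
$$\partial_jU(x)=q_j(x)\big[D_j-\lambda\big(V_j(x_j)-U(x)\big)\big].\tag{1}$$

**NPL.** Here $q_i(x)\propto e^{h_i(x)}$, where $h_T=0$ and each $h_i$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. A *separable* adversary has $q_i(x)\propto a_ie^{f_i(x_i)}$, where $f_i(0)=0$ and each $f_i$ is $\Lambda$-Lipschitz.

## 4 Learning Framework

As in [1], the data consists of $m$ independent pairs $(x^t,y_t)$. The strategy $x^t$ is drawn from an unknown distribution $p$ on $X$, and the attacked target $y_t$ is drawn from $q(x^t)$.

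The MLE maximizes $\prod_tq_{y_t}(x^t)$ over all probability vectors $a$ and all $\lambda\in[1/\Lambda,\Lambda]$. Unlike [1], we put no bound on the $c_i$. Write $\hat\lambda,\hat q,\hat U$ for the fitted slope, response and utility. The defender plays any $\hat x\in\arg\max_X\hat U$.

| Notation | Meaning |
|---|---|
| $\nu_i=E_p\,q_i(x)$ | Overall probability of an attack on $i$ |
| $\hat\nu_i$, $\ \xi_i=\hat\nu_i-\nu_i$ | Observed frequency and its error |
| $\omega_i=\nu_i(1-\nu_i)$ | Variance of the indicator of an attack on $i$ |
| $\bar x=E_p\,x$ | Average deployed coverage |
| $\lVert v\rVert_\nu^2=\sum_i\nu_iv_i^2$ | Attack-weighted norm |
| $\tau^2=\log(e/\delta)/m$ | Sampling scale at confidence $1-\delta$ |
| $\epsilon_0=\min\{(K\tau^2)^{2/3},T\tau^2\}$ | Loss achievable with enough variety |

For SUQR, $\nu_i\asymp q_i(x)\asymp a_i$ for all $i$ and $x$.

**Definition 1.** Let $r(x,i)=(x_i-\bar x_i)-\sum_j\nu_j(x_j-\bar x_j)$, and put
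$$\sigma^2=E_p\sum_i\nu_i\,r(x,i)^2,\qquad \beta=\max_{x\in X}\sum_i\omega_ix_i.$$
The *monotony* of the data is $\Gamma=\beta/\sigma^2$, with $\Gamma=\infty$ if $\sigma=0$.

Thus $\sigma^2$ measures how much the relative coverage of likely targets varies in the data. The number $\beta\le1$ measures how much $K$ resources can influence the adversary at all.

**Example 1.** Suppose $p$ fully covers a set $S$ with probability $\pi$ and leaves it uncovered otherwise, with fixed coverage elsewhere. Then
$$\sigma^2=\pi(1-\pi)\,\nu(S)(1-\nu(S)).$$
The most attacked target has the largest $\omega_i$. If $S$ is that single target and $\pi=1/2$, then $\Gamma\le4K$.

**Tools.** We use three standard facts. Intersecting a bounded number of events of probability $1-\delta$ affects only constants, and we do so without comment.

- **(F1)** *Bernstein's inequality for U-statistics* [12, §5]. Let $\psi$ be a function of $k\le4$ independent samples, with $|\psi|\le b$ and $E\psi^2\le s^2$. With probability $1-\delta$, its average over all $m^k$ tuples of samples is within $O(s\tau+b\tau^2)$ of $E\psi$. Tuples with a repeated index contribute only $O(b/m)$.
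- **(F2)** *Talagrand's inequality* [13]. Let $\bar\zeta$ be the average of $m$ independent copies of a centered random vector $\zeta$ in a finite-dimensional normed space. Suppose $\|\zeta\|\le b$, and $E\langle g,\zeta\rangle^2\le s^2$ for all $g$ of dual norm one. With probability $1-\delta$, $\|\bar\zeta\|\le2E\|\bar\zeta\|+O(s\tau+b\tau^2)$.
- **(F3)** If $q'_i\propto q_ie^{\phi_i}$ and all $|\phi_i|\le1$, then $KL(q\,\|\,q')=\log E_qe^\phi-E_q\phi\le E_q\phi^2$.

## 5 Utility Bounds

When $m\ll T$, the error $\xi$ can be large in $\ell_1$. A change of strategy, however, has $\ell_1$ norm at most $2K$, and the error is small in all such directions. The next lemma is the source of the exponent $2/3$.

**Lemma 1.** *Suppose $K\tau^2\le1$. With probability $1-\delta$, for all $\eta\in(0,1]$ and all $v\in[-1,1]^T$ with $\|v\|_1\le2K$,*
$$\sum_i|\xi_iv_i|\lesssim\sqrt K\,\tau\qquad\text{and}\qquad\sum_i|\xi_iv_i|\le\eta\|v\|_\nu^2+O(\epsilon_0/\eta).$$

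*Proof.* Put $\mu_i=\nu_i+\tau^2$, and consider the norms $N_k=(\sum_i|\xi_i|^k/\mu_i)^{1/k}$ for $k=2,4$. Binomial moments give
$$E\xi_i^2\le\frac{\nu_i}m,\qquad E\xi_i^4\le\frac{3\nu_i^2}{m^2}+\frac{\nu_i}{m^3}\le\frac{3\nu_i\mu_i}{m^2}.$$
Hence $EN_2\le\sqrt{T/m}$ and $EN_4\le3^{1/4}/\sqrt m$.

The vector $\xi$ is the average of the vectors $\mathbf 1_{\{y_t\}}-\nu$, each of norm at most $2\tau^{-2/k}\le2/\tau$. A functional $g$ of dual norm one satisfies $\sum_i\nu_ig_i^2\le\sum_i\mu_i^{2/k}g_i^2\le1$. So (F2) gives $N_2\lesssim\sqrt T\tau$ and $N_4\lesssim\tau$.

Let $Q=\sum_i\mu_iv_i^2\le\|v\|_\nu^2+2K\tau^2\le3$. Cauchy–Schwarz, and Hölder's inequality with exponents $(4,4,2)$, give
$$\sum_i|\xi_iv_i|\le\min\big\{N_2Q^{1/2},\ N_4Q^{1/4}\sqrt{2K}\big\}.$$
The first claim follows. For the second, use $AQ^{1/2}\le\eta Q+A^2/\eta$ and $AQ^{1/4}\le\eta Q+A^{4/3}\eta^{-1/3}$, together with $K\tau^2\le\epsilon_0$. ∎

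The MLE may have more parameters than samples. Even so, apart from the factors $\hat\nu_i/\nu_i$, its error is controlled independently of $T$. The proof is in Appendix A.

**Lemma 2.** *Let $\Delta=\hat\lambda-\lambda$. With probability $1-\delta$, we have $\sigma|\Delta|\lesssim\tau$ and*
$$\hat q_i(x)\propto\frac{\hat\nu_i}{\nu_i}\,e^{g_i}\,q_i(x)\,e^{-\Delta(x_i-\bar x_i)}\qquad\text{for all }x\in X,$$
*where $\max_i|g_i|\lesssim1$ and $\sum_i\hat\nu_ig_i^2\lesssim\tau^2$.*

Although $U$ is not concave, it falls quadratically away from a maximizer $x^*$.

**Lemma 3.** *For all $x\in X$, $\ L(x)\ge\frac14\lambda e^{-2\lambda}\sum_ia_iD_i(x_i-x_i^*)^2$.*

*Proof.* Let $u=U(x^*)$ and $F(x)=\sum_ia_ie^{-\lambda x_i}(V_i(x_i)-u)$. Then $F(x^*)=0$ and $-L(x)\le F(x)\le0$ on $X$. In the variables $z_i=e^{-\lambda x_i}\le1$,
$$F=\sum_ia_i\Big[(P_i-u)z_i-\frac{D_i}{\lambda}z_i\log z_i\Big].$$
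The $i$th term has second derivative at most $-a_iD_i/\lambda$. The midpoint of $z$ and $z^*$ corresponds to a strategy $x'$ with $0\le x'\le(x+x^*)/2$, so $x'\in X$. Therefore
$$0\ge F(x')\ge\frac12F(x)+\frac1{8\lambda}\sum_ia_iD_i(z_i-z_i^*)^2.$$
Finally, $|z_i-z_i^*|\ge\lambda e^{-\lambda}|x_i-x_i^*|$. ∎

**Theorem 1.** *Let $\theta=(K+\Gamma)\log(e/\delta)/m$. With probability $1-\delta$,*
$$\sup_X|\hat U-U|\lesssim\sqrt\theta\qquad\text{and}\qquad L(\hat x)\lesssim\min\{\theta^{2/3},\ \theta T/K\}.$$
*On the same event, $L(\hat x)\lesssim\epsilon_0+\beta$.*

*Proof.* We may assume $K\tau^2\le1$, since otherwise all claims are trivial. Let $q_i^\circ(x)\propto q_i(x)e^{-\Delta(x_i-\bar x_i)}$. This is an SUQR model with slope $\hat\lambda$. Call its utility $U^\circ$.

*Step 1: the error in the slope.* Put $d=x-\bar x$, and interpolate by $q_i^s\propto q_ie^{-s\Delta d_i}$ for $s\in[0,1]$. Then $q_i^s\asymp\nu_i$ and
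$$\frac{\partial q_i^s}{\partial s}=-\Delta\sum_{j\ne i}q_i^sq_j^s(d_i-d_j).$$
Hence $|q_i^\circ-q_i|\lesssim|\Delta|\sum_{j\ne i}\nu_i\nu_j(|d_i|+|d_j|)\le2|\Delta|\omega_i$. Summing the first bound over $i$ gives, for every $j$,
$$|U^\circ-U|\lesssim|\Delta|\sum_i\omega_i|d_i|\le2|\Delta|\min\{\beta,\,1-\nu_j\}.\tag{2}$$
Here we used $|d_i|\le x_i+\bar x_i$ and $\sum_i\omega_i\le2(1-\nu_j)$. Also $|V_j-U|\le1-q_j\lesssim1-\nu_j$. Substituting these bounds in (1) gives
$$|\partial_jU^\circ-\partial_jU|\lesssim|\Delta|\,\omega_j.\tag{3}$$

*Step 2: the error in the weights.* Put
$$\chi_i=\hat\nu_ie^{g_i}-\nu_i,\qquad k_i(x)=(a_i/\nu_i)\,e^{\Delta\bar x_i-\hat\lambda x_i}\asymp1.$$
Then $q_i^\circ\propto\nu_ik_i$ and $\hat q_i\propto(\nu_i+\chi_i)k_i$, and both normalizers are $\asymp1$. By Lemma 2, $|\chi_i-\xi_i|\lesssim\hat\nu_i|g_i|$, so $\sum_i|\chi_i-\xi_i|\lesssim\tau$.

The numbers $k_i(x)$ and $k_i(x)V_i(x_i)$ differ by $O(x_i+\bar x_i)$ from the non-random numbers $a_i/\nu_i$ and $a_iP_i/\nu_i$. Apply (F1) to the non-random parts, and Lemma 1 with $v=x$ and $v=\bar x$ to the remainders. Uniformly on $X$,
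$$\Big|\sum_i\chi_ik_i\Big|+\Big|\sum_i\chi_ik_iV_i\Big|\lesssim\sqrt K\tau.$$
It follows that $|\hat U-U^\circ|\lesssim\sqrt K\tau$ and $|\hat q_j-q_j^\circ|\lesssim|\chi_j|+\nu_j\sqrt K\tau$. By (1),
$$|\partial_j\hat U-\partial_jU^\circ|\lesssim|\chi_j|+\nu_j\sqrt K\tau.\tag{4}$$
The first claim now follows from (2), because $|\Delta|\beta\lesssim\tau\beta/\sigma\le\tau\sqrt\Gamma$.

*Step 3: the loss.* Let $v=\hat x-x^*$, $L=L(\hat x)$ and $B=\sum_j\omega_j|v_j|$. Lemma 3 gives $\|v\|_\nu^2\lesssim L$. Since $\hat x$ maximizes $\hat U$,
$$L\le(\hat U-U)(\hat x)-(\hat U-U)(x^*).$$
Integrating (3) and (4) along the segment from $x^*$ to $\hat x$ gives
$$L\lesssim\sum_j|\chi_jv_j|+\sqrt K\tau\|v\|_\nu+|\Delta|B.$$
By Cauchy–Schwarz and $\sum_j\hat\nu_jv_j^2\le\|v\|_\nu^2+\sum_j|\xi_jv_j|$,
$$\sum_j|\chi_j-\xi_j||v_j|\lesssim\tau\Big(\sum_j\hat\nu_jv_j^2\Big)^{1/2}\le\tau\|v\|_\nu+\tau^2+\sum_j|\xi_jv_j|.$$
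Now apply Lemma 1 and the bound $\sqrt K\tau\|v\|_\nu\le\eta\|v\|_\nu^2+K\tau^2/\eta$. For a small enough constant $\eta$, the terms $\eta\|v\|_\nu^2$ are absorbed by $L$. This leaves
$$L\lesssim\epsilon_0+|\Delta|B.$$
Since $B\le2\beta$ and $|\Delta|\le\Lambda$, the last claim follows.

If $L\lesssim\epsilon_0$, the remaining claim holds too. Otherwise $L^2\lesssim\Delta^2B^2\lesssim\Gamma\tau^2B^2/\beta$, and we bound $B^2$ in two ways.

- We have $B^2\le2\beta\|v\|_\nu\lesssim\beta\sqrt L$. This gives $L\lesssim(\Gamma\tau^2)^{2/3}$.
- Uniform coverage $K/T$ is feasible, so $\sum_j\omega_j\le T\beta/K$. Hence $B^2\le\|v\|_\nu^2\sum_j\omega_j\lesssim LT\beta/K$. This gives $L\lesssim\Gamma\tau^2T/K$. ∎

**Discussion.** The MLE gives probability zero to every target that has not been attacked. When $m<T$ and all weights are positive, its expected log loss is therefore infinite, yet its plan is nearly optimal once $m\gg K+\Gamma$. Accurate prediction was shown in [1] to be insufficient for planning. Theorem 1 shows that it is also unnecessary.

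The same proof covers planning over any compact convex subset of $X$ that is closed under lowering coverage. This includes scheduling constraints in which every subset of a schedule is a schedule.

**Dependence on $\Lambda$.** An exponential dependence is necessary. Take $T=5$, $K=3$, $V_i(x_i)=x_i$ and $\lambda=\Lambda$. Let $a$ be uniform on either $\{1,3,4,5\}$ or $\{2,3,4,5\}$, and let $p$ be uniform on $(1,1,1,0,0)$ and $(1,1,0,1,0)$. Then $\sigma^2=1/8$, so $\Gamma\le8$. The two adversaries are indistinguishable until target 1 or 2 is attacked, which has probability at most $e^{-\Lambda}$ per round.

Both optimal values are at least $3/4$. Every strategy has a coordinate at most $3/5$, and that target lies in the support $A$ of one of the two adversaries. Against that adversary,
$$\Lambda U=\mathrm{Entropy}(q)-\log\sum_{i\in A}e^{-\Lambda x_i}\le\log4+3\Lambda/5.$$
For large $\Lambda$, loss $0.1$ thus requires on the order of $e^\Lambda$ attacks.

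## 6 Learning Algorithm

A defender who chooses her strategies can create the variety she needs.

1. Deploy $x=0$ for $m/2$ rounds, and let $\tilde a$ be the attack frequencies.
2. Choose a set $S$ with $|S|\le K$ that maximizes $\tilde a(S)(1-\tilde a(S))$.
3. In each remaining round, deploy $0$ or $\mathbf 1_S$ according to a fair coin.
4. Plan against the MLE from the rounds of step 3.

**Theorem 2.** *For every generalized SUQR adversary, this algorithm has loss $O(\epsilon_0)$ with probability $1-\delta$.*

*Proof.* Assume $K\tau^2\le1$. Put $\psi(A)=a(A)(1-a(A))$ and $\beta_0=\max_{|A|\le K}\sum_{i\in A}a_i(1-a_i)$. By Example 1, the data of step 3 has $\sigma^2\asymp\psi(S)$ and $\beta\asymp\beta_0$.

For a uniformly random subset $A$ of the set attaining $\beta_0$,
$$E\psi(A)=\sum_{i\ne j}a_ia_j\Pr(i\in A,\ j\notin A)\ge\beta_0/4.$$

For every $A$ with $|A|\le K$, the estimate of $\psi(A)$ in step 2 errs by at most $\sum_{i\in A}|\tilde a_i-a_i|$. The targets in $A$ with $a_i\le1/2$ have total weight at most $2\beta_0$. By Lemma 1 with $\eta=1/64$, they contribute at most $\beta_0/32+O(\epsilon_0)$. At most one target has $a_i>1/2$. By (F1), it contributes $O(\sqrt{\beta_0}\tau+\tau^2)\le\beta_0/32+O(\epsilon_0)$.

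Hence $\psi(S)\ge\beta_0/8-O(\epsilon_0)$. So either $\beta\lesssim\epsilon_0$ or $\Gamma\lesssim1$. In both cases Theorem 1, applied conditionally on step 1, gives the result. ∎

## 7 Sample Complexity

### 7.1 Parametric case: generalized SUQR

We show that Theorems 1 and 2 are optimal, using the methods of Assouad and Le Cam [14].

**Theorem 3.** *Let $T\ge4K$ and $G\ge1$, and put $\Phi(\vartheta)=\min\{1,\vartheta^{2/3},\vartheta T/K\}$.*

*(a) Every learner, even one that chooses strategies adaptively, has an instance on which its loss is $\Omega(\Phi(K/m))$ with probability at least $1/3$.*

*(b) Every learner in the setting of Section 4 has an instance with $\Gamma\asymp G$ on which its loss is $\Omega(\Phi((K+G)/m))$ with probability at least $1/3$.*

*Proof.* We use two families of instances. In both, an even number $N\in[4K,T]$ of targets are active and the others have weight zero. The active targets form two equal halves, each consisting of identical targets. Put $s=K/N\le1/4$ and let $0<\eta\le s$.

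By Lemma 3, the optimal coverage of the active targets is unique, so it is constant on each half. Each constant is at most $2s\le1/2$. Raising all active coordinates equally leaves $q$ unchanged and raises $U$, so they use the whole budget. The optimum therefore puts $s+h$ on one half and $s-h$ on the other, with $|h|\le s$.

For (b), let $p$ play $\mathbf 1_S$ with probability $1/(2G)$ and $0$ otherwise, where $S$ is a fixed set of $K$ active targets. All active weights will be $\asymp1/N$. So $\beta\asymp s$, $\sigma^2\asymp s/G$ and $\Gamma\asymp G$.

*First family: unknown weights.* Let $\lambda=1$ and $V_i(x_i)=x_i$. Pair up the active targets. In each pair, an independent fair coin assigns weights proportional to $e^\eta$ and $e^{-\eta}$. With coverage $s+h$ on the heavier targets,
$$U=s+h\tanh(\eta-h).$$
The second term is at least $\eta^2/5$ at $h=\eta/2$. It is positive only for $0<h<\eta$, where it is at most $h\eta$. So the optimal $h$ is at least $\eta/5$.

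Read the learner's output as a guess, for each pair, that the more covered target is the heavier one. By Lemma 3, a fraction $\phi$ of wrong guesses implies loss $\Omega(\phi\eta^2)$.

By (F3), flipping one coin changes the attack distribution by $O(\eta^2/N)$ in KL divergence, whatever strategy is deployed. Suppose $m\eta^2s/K$ is below a small constant. The chain rule and Pinsker's inequality then show that each guess is wrong with probability at least $0.45$. Hence $\phi\ge0.1$ with probability greater than $1/3$.

*Second family: unknown slope.* Let $V_i(x_i)=x_i/2$ on the first half and $V_i(x_i)=(1+x_i)/2$ on the second. Give the second half twice the weight of the first, and let $\lambda$ be $3/4$ or $3/4+\eta$. With coverage $s+h$ on the first half, the second half is attacked with probability $\pi(h)=2/(2+e^{-2\lambda h})\ge1/2$. Then $2U=s+F(h)$, where $F(h)=h+(1-2h)\pi(h)$. Using $\pi'=2\lambda\pi(1-\pi)\le1/2$,
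$$F'(0)=\tfrac49\big(\lambda-\tfrac34\big),\qquad F''=-\pi'\big[4+2\lambda(1-2h)(2\pi-1)\big]\in\big[-\tfrac72,0\big).$$
So the optimal $h$ is $0$ for the first slope and at least $\eta/8$ for the second.

Read the output as a guess of the slope whose optimum is nearer in the $a$-weighted norm. By Lemma 3, a wrong guess costs $\Omega(\eta^2)$. By (F3), the two data distributions have KL divergence $O(m\eta^2s/G)$. If this is below a small constant, the guess is wrong with probability at least $0.45$ for one of the slopes.

*Choice of parameters.* Let $\vartheta=K/m$ for the first family and $\vartheta=G/m$ for the second. Both arguments allow $\eta^2\asymp\min\{s^2,\vartheta/s\}$. Choose $N$ so that $s$ is within a factor 4 of $\min\{1,\max\{K/T,\vartheta^{1/3}\}\}$. Then $\eta^2\asymp\Phi(\vartheta)$. The first family proves (a), and (b) when $G\le K$. The second proves (b) when $G>K$. ∎

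For fixed $\delta<1/3$, small $\epsilon$ and $T\ge4K$, Theorems 1–3 give the sample complexities stated in the introduction. In particular, variety beyond $\Gamma\asymp K$ improves only the constant. By Example 1, switching a single resource on and off at the most attacked target already reaches this level.

### 7.2 Non-parametric Lipschitz case

For general NPL adversaries, aiming only at planning does not remove the exponential dependence on $T$ found in [1].

**Theorem 4.** *Let $T\ge100K$ be even. An adaptive learner that achieves loss at most $1/100$ with probability $1/2$ against every NPL adversary needs $m\ge\frac12e^{T/8}-1$.*

*Proof.* By the Gilbert–Varshamov bound, $\{0,1/T\}^T\subset X$ contains at least $e^{T/8}$ points at pairwise $\ell_1$ distance at least $1/4$. Choose one such point $z$ uniformly. On the first half of the targets, let $V_i(x_i)=(1+x_i)/2$ and $h_i(x)=\max\{0,\frac18-\|x-z\|_1\}$. On the second half, let $V_i(x_i)=x_i/2$ and $h_i=0$.

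Outside the open ball of radius $1/8$ around $z$, attacks are uniform and $U\le\frac14+\frac K{2T}\le0.255$. On the other hand, $U(z)\ge\frac12e^{1/8}/(1+e^{1/8})>0.265$. So the output must lie in this ball.

Until the learner deploys a strategy in the ball, it behaves as it would against the uniform adversary. The balls are disjoint, so its $m$ deployments and its output meet the correct one with probability at most $(m+1)e^{-T/8}$. ∎

The difficulty comes from interactions between targets. Without them, every target may have its own unknown curve, and $T$ again disappears. The proof is in Appendix B.

**Theorem 5.** *Let $\epsilon$ be sufficiently small. Against separable adversaries, a defender who chooses her strategies can achieve loss at most $\epsilon$ with probability $1-\delta$ from*
$$O\Big(\frac K{\epsilon^3}\log\frac K{\epsilon\delta}\Big)$$
*attacks. If $T>K$, then $\Omega(K/\epsilon^3)$ attacks are necessary for success probability $1/2$.*

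## 8 Conclusion

Against generalized SUQR and separable adversaries, the amount of data needed for planning is bounded in terms of the defender's resources, whatever the number of targets. For SUQR, maximum likelihood followed by optimization is minimax optimal, and two strategies supply enough variety.

Our results assume that the model is correctly specified and that every attack is observed. Because the constants are exponential in $\Lambda$, the bounds describe scaling and do not certify a plan for a particular small dataset. We leave open the optimal dependence on $\Lambda$ of $T$-independent bounds for a defender who chooses her strategies.

## Appendix A: Proof of Lemma 2

For a function $\phi(x,i)$, define the paired and crossed averages
$$\mathbb A_1\phi=\frac1m\sum_t\phi(x^t,y_t),\qquad\mathbb A_2\phi=\frac1{m^2}\sum_{t,s}\phi(x^t,y_s).$$
Put $\|\phi\|^2=\mathbb A_2\phi^2$, $\rho(x,i)=q_i(x)/\nu_i$ and $\mathcal S(\phi)=\mathbb A_1\phi-\mathbb A_2[\rho\phi]$.

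*Optimality conditions.* The MLE exists by compactness. It gives positive weight to exactly the attacked targets, since removing any other weight raises the likelihood. Stationarity in the positive weights gives $\frac1m\sum_t\hat q_i(x^t)=\hat\nu_i$.

For attacked $i$, put $\hat\rho(x,i)=\hat q_i(x)/\hat\nu_i$. Changing $x$ changes an attack probability by a factor at most $e^{2\Lambda}$, so $\rho$ and $\hat\rho$ lie in $[e^{-2\Lambda},e^{2\Lambda}]$. Their log ratio has the form
$$H(x,i):=\log(\hat\rho/\rho)=-\Delta\,r(x,i)+f(x)+g_i,$$
where we normalize $\sum_i\hat\nu_ig_i=0$. Set $g_i=0$ for unattacked targets. This gives the formula for $\hat q$ in the lemma. Since $H$ and $r$ are bounded, so are the differences $g_i-g_j$ between attacked targets, and hence so is $g$.

The identities $\sum_i\hat q_i=1$ and $\frac1m\sum_t\hat q_i(x^t)=\hat\nu_i$ show that $\mathbb A_1\phi=\mathbb A_2[\hat\rho\phi]$ whenever $\phi$ depends on only one argument. Hence
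$$\mathbb A_1H-\mathbb A_2[\hat\rho H]=\Delta\big(\mathbb A_2[\hat\rho\,x_i]-\mathbb A_1[x_i]\big).$$
The factor in parentheses is the derivative in $\lambda$ of the average log likelihood at the MLE. The true slope is feasible, so the right side is nonnegative. Therefore
$$e^{-2\Lambda}\|H\|^2\le\mathbb A_2[(\hat\rho-\rho)H]\le\mathcal S(H).\tag{5}$$

*Concentration.* Let $R_t=1-\frac1m\sum_s\rho(x^t,y_s)$. Given sample $t$, the terms $\rho(x^t,y_s)$ with $s\ne t$ are independent, bounded and of mean one. By Hoeffding's inequality, $E\exp(mR_t^2/C)\le2$ for some $C=C(\Lambda)$. By convexity, the same bound holds with $\frac1m\sum_tR_t^2$ in place of $R_t^2$. So this average is $O(\tau^2)$ with probability $1-\delta$.

The same argument applies with the two arguments of $\rho$ exchanged, because $E_p\,\rho(x,i)=1$. By Cauchy–Schwarz,
$$|\mathcal S(f)|+|\mathcal S(g)|\lesssim\tau(\|f\|+\|g\|).\tag{6}$$

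The kernels of $\mathbb A_1r$ and $\mathbb A_2[\rho r]$ have the same mean, and their second moments are $O(\sigma^2)$. Applying (F1) to them and to $r^2$ gives
$$|\mathcal S(r)|\lesssim\tau(\sigma+\tau),\qquad\|r\|\lesssim\sigma+\tau.\tag{7}$$

Let $\Box\phi=\phi(x,i)-\phi(x,j)-\phi(x',i)+\phi(x',j)$. Let $\hat\sigma^2$ be the average of $(\Box r)^2$ over all $m^4$ choices of two sampled strategies and two sampled targets. Since $r$ has mean zero in each argument, $E(\Box r)^2=4\sigma^2$ for independent arguments. By (F1), $\hat\sigma^2\ge4\sigma^2-O(\sigma\tau+\tau^2)$. Thus $\sigma\lesssim\hat\sigma+\tau$.

*Conclusion.* We have $\Box H=-\Delta\Box r$, so $|\Delta|\hat\sigma\le4\|H\|$. Since $|\Delta|\le\Lambda$,
$$|\Delta|(\sigma+\tau)\lesssim\|H\|+\tau.\tag{8}$$
The normalization of $g$ makes $f$ and $g$ orthogonal under $\mathbb A_2$. By (7) and (8),
$$\|f\|+\|g\|\le\sqrt2\,\|H+\Delta r\|\lesssim\|H\|+\tau.\tag{9}$$
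Substituting (6)–(9) in (5) gives $\|H\|^2\lesssim\tau(\|H\|+\tau)$, so $\|H\|\lesssim\tau$. Now (8) and (9) give $\sigma|\Delta|\lesssim\tau$ and $\|g\|\lesssim\tau$. ∎

## Appendix B: Proof of Theorem 5

**Upper bound.** Let $W_i(s)=a_ie^{f_i(s)}\asymp a_i$, $\ell=\log(K/(\epsilon\delta))$ and $R=K\ell/\epsilon^3$. We estimate
$$U(x)=\frac{\sum_iW_i(x_i)V_i(x_i)}{\sum_iW_i(x_i)}$$
uniformly within $O(\epsilon)$ in $O(R)$ rounds. Maximizing the estimate and rescaling $\epsilon$ then proves the bound. With suitable constants, all events below hold together with probability $1-\delta$.

*Step 1: finding the relevant targets.* Deploy $0$ for $O(R)$ rounds, obtaining frequencies $\tilde a$. Let $I=\{i:\tilde a_i\ge\epsilon/K\}$. Fewer than $K/\epsilon$ targets have $a_i>1.5\epsilon/K$, and by Chernoff bounds all of them have $\tilde a_i\ge2a_i/3$. So $a_i\le1.5\tilde a_i$ on $I$, and $a_i\le1.5\epsilon/K$ outside $I$.

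Call a target *dominant* if $\tilde a_i>1/2$. Partition the other members of $I$ into at most three groups, each of $\tilde a$-weight at most $1/2$. Merging groups greedily achieves this. Each group $A$ then has $a(A^c)\ge1/4$.

Using fresh rounds at $0$, estimate within $\epsilon$ each $a(A^c)$, the weight of the dominant target if there is one, and the sums $\sum_{i\notin I}a_i$ and $\sum_{i\notin I}a_iP_i$. Replacing $x_i$ by $0$ outside $I$ changes the numerator and denominator of $U$ by $O((\epsilon/K)\sum_ix_i)=O(\epsilon)$. So the last two estimates account for all targets outside $I$.

*Step 2: a grid for each target.* For $i\in I$, put $\gamma_i=1+\epsilon/(K\tilde a_i)\le2$. Define grid points and tolerances by
$$s_{ik}=K\tilde a_i(\gamma_i^k-1),\qquad\alpha_{ik}=\epsilon\tilde a_i\gamma_i^k=\epsilon(\tilde a_i+s_{ik}/K)\le2\tilde a_i,$$
for all $k\ge0$ with $s_{ik}\le1$. Consecutive points are $\epsilon\gamma_i^k$ apart. So there are $O(K/\epsilon^2)$ points in all, and $W_i$ varies by $O(\alpha_{ik})$ between $s_{ik}$ and the next point.

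Suppose each $W_i(s_{ik})$ is estimated within $O(\alpha_{ik})$. Rounding $x_i$ down to the grid then gives total error $O(\epsilon\sum_i(\tilde a_i+x_i/K))=O(\epsilon)$ in the numerator and denominator of $U$. This suffices, since the denominator is $\asymp1$.

*Step 3: estimating the grid values.* Fix a group $A$. An *epoch* deploys one strategy supported on $A$ until an attack falls outside $A$. The number of attacks on $i\in A$ during the epoch is geometric with mean $W_i(x_i)/a(A^c)\lesssim\tilde a_i$, regardless of the other coordinates.

We request $n_{ik}=\lceil\ell\tilde a_i/\alpha_{ik}^2\rceil$ epochs with $x_i=s_{ik}$. By Bernstein's inequality and a union bound, the average counts have error
$$O\Big(\sqrt{\tilde a_i\ell/n_{ik}}+\ell/n_{ik}\Big)=O(\alpha_{ik}).$$
Multiplying by the estimate of $a(A^c)$ gives $W_i(s_{ik})$ within $O(\alpha_{ik})$.

The ceiling costs only a constant factor, and $\sum_k\gamma_i^{-k}\le2K\tilde a_i/\epsilon$. Hence
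$$\sum_kn_{ik}\lesssim R\quad\text{for each }i,\qquad\sum_{i,k}n_{ik}s_{ik}\lesssim KR.$$
Process the requests in decreasing order of coverage. Put each in the first epoch that has enough budget left and no request for the same target. An epoch skipped by a request $(i,s)$ either contains a request for $i$, or has load greater than $K-s$ and at least $s$. In the second case its load exceeds $K/2$. So $O(R)$ epochs suffice. Each round ends its epoch with probability $\Omega(1)$, so they take $O(R)$ rounds.

*Step 4: a dominant target.* Suppose target 1 is dominant, and let $b=1-a_1$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $a_1\ge1/4$. For each multiple $s\le1$ of $\epsilon$, deploy $s\mathbf 1_{\{1\}}$ for $O(\ell/\epsilon^2)$ rounds. This estimates the odds $b/W_1(s)$ within $O(\epsilon)$.

If the estimate of $b$ exceeds $2\epsilon$, divide the estimated odds by it to estimate $1/W_1$. Otherwise $b\le3\epsilon$, and we estimate $1/W_1$ by 1. In both cases the estimate is $O(1)$, and its error times $b$ is $O(\epsilon)$.

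Now write $U=(V_1+Y/W_1)/(1+Z/W_1)$, where $Y=\sum_{i\ne1}W_iV_i$ and $Z=\sum_{i\ne1}W_i$. Both sums are $O(b)$, and Steps 1–3 estimate them within $O(\epsilon)$. So $U$ is estimated within $O(\epsilon)$.

**Lower bound.** Let $J=\lfloor1/(96\epsilon)\rfloor\ge40$ and $\eta=1/(2J)$. Divide $[0,1]$ into $J$ equal open intervals. For each $i\le K$, choose one interval uniformly and independently, and let $b_i$ be the tent function of height $\eta$ and slope $\pm1$ on it. Use the following unnormalized weights and payoffs, with weight zero on all other targets:
$$W_i(s)=\frac{1+b_i(s)}{K(1+s)},\quad V_i(s)=\frac{3+s}4\quad(i\le K),\qquad W_{K+1}(s)=\frac1{2-s},\quad V_{K+1}(s)=\frac s4.$$
Each $\log W_i$ is 2-Lipschitz, the total weight $Z(x)$ lies in $[1,3]$, and
$$U(x)=\frac12+\frac{\sum_{i\le K}b_i(x_i)}{4KZ(x)}.$$
The optimum is at least $1/2+\eta/12$. An output that hits fewer than a quarter of the chosen intervals has utility below $1/2+\eta/16$. Its loss then exceeds $\eta/48\ge\epsilon$.

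Fix $i$ and the intervals of the other targets. Let $Q_j$ be the law of the learner's run when target $i$ has interval $j$, and let $Q_0$ be its law when $b_i\equiv0$. Let $n_j$ count the rounds with $x_i$ in interval $j$. By (F3) and the chain rule, $KL(Q_0\|Q_j)\le E_{Q_0}[n_j]\,\eta^2/K$.

Since $\sum_jn_j\le m$, Pinsker's and Jensen's inequalities show that the output hits the interval of target $i$ with probability at most
$$\frac1J+\sqrt{\frac m{8KJ^3}}.$$
If $m\le KJ^3/200$, this is at most $1/20$. By Markov's inequality, the learner then hits a quarter of the intervals with probability at most $1/5$. ∎
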